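# Optimal Category Pricing with Log-Linear Traffic Memory: Prices Are Guaranteed to Settle Exactly When Memory Is a Renewal Sequence

Claude

*Autonomous unpublished manuscript*

We study a retailer whose store traffic responds log-linearly to its entire price history. Each department may have any lag structure of finite total variation. Profit per visit is additive across departments, the one-period trade-off between profit and traffic has a unique solution, and no price that breaks even makes traffic outgrow discounting. We determine the lag structures for which every such store has convergent optimal prices. They are exactly the renewal sequences, which are recognized by the signs in a one-line recursion.

Under renewal memory the optimal path is unique. From every history and at every admissible discount factor, it converges to a price vector that solves a static problem. Under any other memory there is a store with concave profits and linear traffic factors in which no convergent path is optimal. In that store, which has a wide price range and can run temporary losses, promotions can beat every constant price by any prescribed factor. Suitably scaled power-law forgetting, common to all departments, is renewal. Finite lag windows and unequal geometric forgetting rates are not.

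*Key words:* marketing; pricing; retailing; store traffic; distributed lags; renewal sequences; turnpike

## 1. Introduction

> Quality is remembered long after price is forgotten. (Retailing proverb)

A retailer who knows that today's prices affect future visits must decide how low prices should be. The retailer must also decide whether to hold them steady or to alternate between building traffic and harvesting it.

Fox, Postrel, and Semple (2009) answer both questions in a model where this period's prices multiply next period's traffic. The best policy is then a constant price vector, computed from a geometric series. Their proof depends on one particular kind of memory: a price has its full effect after one period, and the effect never fades. If effects build up or wear off gradually, the state of the problem can be the entire price history, and the geometric series is no longer available.

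We ask which forms of memory support steady pricing. We keep the factorization of profit into traffic and profit per visit, and let log traffic follow a general distributed lag. We assume additive profit across departments, a well-behaved one-period problem, lags of finite total variation, and a bound on profitable growth. Within this model there are four contributions.

First, we give a necessary and sufficient condition on the lags for every store to have convergent optimal prices. A recursion converts the lags into *return weights*, and the condition is that no weight is negative. Second, under this condition we prove convergence from every history, with no requirement that the retailer be patient. This holds although the state may be infinite dimensional and the objective need not be concave in prices. Third, we turn any negative weight into an explicit promotional campaign that defeats every convergent policy in a suitably chosen store. Fourth, we identify the long-run prices, which depend on each department's memory through one discounted sum.

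Section 2 discusses earlier work. Section 3 presents the model and results, and §4 discusses their limits. Proofs and examples are in the appendices.

## 2. Literature Review

Little and Shapiro (1980) represented future patronage by a constraint on customer utility. Fox et al. (2009), the closest work to ours, replaced the constraint by a traffic equation. Their equation is the case of ours with one department and all lag coefficients equal to one. In that case they do not need the uniqueness required in our Assumption 1. Empirical persistence models estimate a whole impulse response (Dekimpe and Hanssens 1995), including the response of store traffic (Srinivasan et al. 2004). We take such a response as the input.

Research on reference prices usually fixes a memory rule. With exponential smoothing, prices settle when shoppers are loss averse and can cycle when they are gain seeking (Kopalle et al. 1996, Popescu and Wu 2007). With a running average, markdowns are nearly optimal (Agrawal and Tang 2024). With bounded peak-end memory, high-low policies are optimal under suitable conditions (Cohen-Hillel et al. 2023). Cohen et al. (2017, 2020) allow general finite lags and develop planning algorithms. These demand models differ from ours. To our knowledge, no earlier work characterizes the lag structures that guarantee convergent prices.

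In growth theory, convergence of optimal paths is called the turnpike property. With several state variables it is usually proved for patient planners (Scheinkman 1976) or under a dominant-diagonal condition (Araujo and Scheinkman 1977). Concavity alone is insufficient (Boldrin and Montrucchio 1986), and nongeometric depreciation can produce oscillations (Benhabib and Rustichini 1991). In finance, Alfonsi et al. (2012) study an analogous question about which decay patterns of linear price impact exclude manipulation.

We borrow several ideas. Certifying optimality by shadow prices is classical (Weitzman 1973), as is the use of monotonicity and homogeneity to obtain balanced growth (Solow and Samuelson 1953). Propagating an extreme value through a limiting sequence follows the proof of the renewal theorem (Erdős et al. 1949). Comparing a solution with its own translate is the sliding method (Berestycki and Nirenberg 1991). Here these ideas must handle a nonlinear system in which traffic depends on the past and shadow prices depend on the future.

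## 3. Model

The store has $m$ *departments*. A department is a group of categories whose prices are remembered in the same way. It may be a single category or the whole store. Its price vector $p_i$ lies in a compact Euclidean set $S_i$, and $\mathbf p=(p_1,\dots,p_m)$ lies in $S=\prod_iS_i$.

Department $i$ has a continuous profit per visit $\pi_i(p_i)$ and a continuous *traffic factor* $\phi_i(p_i)>0$. With traffic $T$, the period's profit is $T\pi(\mathbf p)$, where $\pi(\mathbf p)=\sum_i\pi_i(p_i)$. In-store cross-price effects are thus allowed within departments and absent between them. Profit may be negative.

### 3.1. One-Period Model

Suppose first that a unit of the traffic factor has a given value $\lambda$.

**Assumption 1.** *The myopic profit $\pi^{\rm myp}=\max_S\pi$ is positive. For every $i$ and $\lambda\ge0$, the function $\pi_i+\lambda\phi_i$ has a unique maximizer $\rho_i(\lambda)$ on $S_i$.*

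Uniqueness holds, for example, if $S_i$ is convex, $\pi_i$ is strictly concave, and $\phi_i$ is concave. This includes quadratic profit with a linear traffic factor.

By the maximum theorem, $\rho_i$ is continuous. Comparing the optimality inequalities at two values of $\lambda$ shows that $\phi_i(\rho_i(\lambda))$ is nondecreasing and $\pi_i(\rho_i(\lambda))$ is nonincreasing. Hence $z=\lambda\phi_i(\rho_i(\lambda))$ is a continuous increasing bijection of $[0,\infty)$. Denote its inverse by $\lambda_i(z)$, and define the *pricing rule*

$$P_i(z)=\rho_i(\lambda_i(z)).$$

This is the best price when a proportional increase in the traffic factor is worth $z$ per current visit. The myopic price is $P_i(0)$.

### 3.2. Dynamic Model with Price Memory

Time runs forward through the integers. The *history* $(\mathbf p_t)_{t<0}$ is given, and the retailer chooses $(\mathbf p_t)_{t\ge0}$. Write $\pi_t=\pi(\mathbf p_t)$ and $\phi_{i,t}=\phi_i(p_{i,t})$.

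The *memory* is a collection of real numbers $k_{i,s}$, $s\ge1$. The number $k_{i,s}$ is the elasticity of traffic at date $t+s$ with respect to $\phi_{i,t}$. With $k_{i,0}=0$, traffic obeys

$$T_{t+1}=T_t\prod_i\prod_{s\ge0}\phi_{i,t-s}^{\,k_{i,s+1}-k_{i,s}}.\tag{1}$$

This determines traffic up to scale, and we take $T_0=1$ unless stated otherwise. When $m=1$ and $k_{1,s}=1$ for all $s\ge1$, it reduces to $T_{t+1}=\phi(\mathbf p_t)T_t$.

**Assumption 2.** *For each $i$, the sequence $k_{i,s}$ is not identically zero, and $\sum_s|k_{i,s+1}-k_{i,s}|<\infty$.*

The product in (1) therefore converges, and the *permanent effects* $k_{i,\infty}=\lim_s k_{i,s}$ exist. A constant price has the long-run growth factor $g(\mathbf p)=\prod_i\phi_i(p_i)^{k_{i,\infty}}$. Let $\gamma\in(0,1)$ be the discount factor.

**Assumption 3.** *$\gamma g(\mathbf p)<1$ whenever $\pi(\mathbf p)\ge0$.*

Fox et al. impose this inequality at all prices. It is automatic when there are no permanent effects. A store is *admissible* if it satisfies Assumptions 1 and 3.

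Let $D_t=\gamma^tT_t$ be discounted traffic. The value of a path is

$$J=\limsup_{n\to\infty}\sum_{t=0}^nD_t\pi_t.$$

A path is *optimal* if its value is finite and no path with the same history has a larger value.

### 3.3. Renewal Memory and Optimal Prices

**Definition.** Let $K_s=\sum_i k_{i,s}$. The *return weights* are given by

$$f_{i,s}=k_{i,s}-\sum_{r=1}^{s-1}f_{i,r}K_{s-r},\qquad s\ge1.\tag{2}$$

The memory is *renewal* if every $f_{i,s}$ is nonnegative.

With one department, this says that $1,k_1,k_2,\dots$ is a renewal sequence in the sense of probability theory. The recursion separates the direct effect of a price from the effect transmitted through intervening visits. The next lemma makes this precise.

**Lemma 1 (Return Form).** *Let Assumption 2 hold, and let two paths share a history. Put $\ell_t=\log(T'_t/T_t)$ and $u_{i,t}=\ell_t+\log(\phi'_{i,t}/\phi_{i,t})$, both zero for $t<0$. Given that $T$ satisfies (1), $T'$ satisfies (1) if and only if, for all $t\ge0$,*

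$$\ell_t=\sum_i\sum_{s\ge1}f_{i,s}\,u_{i,t-s}.\tag{3}$$

*Proof.* See Appendix 1.

Call $G_{i,t}=D_t\phi_{i,t}$ the discounted *goodwill* created by department $i$ at date $t$. Then $u_{i,t}=\log(G'_{i,t}/G_{i,t})$. Memory is renewal exactly when more goodwill at one date, with all other goodwill fixed, never lowers later traffic.

For a sequence $x$, write $\hat x(\delta)=\sum_sx_s\delta^s$. Under renewal memory, a *steady state* is a price vector with $\pi(\mathbf p)\ge0$ and

$$p_i=P_i\big(\kappa_i\,\pi(\mathbf p)\big),\qquad \kappa_i=\hat k_i\big(\gamma g(\mathbf p)\big),\qquad i=1,\dots,m.\tag{4}$$

**Proposition 1 (Long-Run Prices).** *Under Assumptions 1–3 and renewal memory, there is exactly one steady state $\mathbf p^*$. It has positive profit. With the $\kappa_i$ held at their values in (4), it is the unique solution of*

$$\max_{\mathbf p\in S}\ \pi(\mathbf p)\prod_i\phi_i(p_i)^{\kappa_i}.\tag{5}$$

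*Proof.* See Appendix 1.

Without permanent effects, $\kappa_i=\sum_s\gamma^sk_{i,s}$ is known in advance, so (5) is an ordinary static problem. In the case of Fox et al., (4) gives $\lambda=\gamma\pi/(1-\gamma\phi)$, which recovers their ratio condition.

**Proposition 2 (Convergence).** *Under Assumptions 1–3 and renewal memory, every history has a unique optimal path, and $\mathbf p_t\to\mathbf p^*$ along it. If the history is constant at $\mathbf p^*$, so is the optimal path. At every date $t\ge0$, $\phi_{i,t}\ge\phi_i(P_i(0))$. In particular, a department with one price and a strictly decreasing traffic factor never charges more than its myopic price.*

*Proof.* See Appendix 1.

The proof rests on a comparison principle. Consider two paths that satisfy the optimality conditions at all dates, past and future, with profit per visit bounded above zero on one of them. If one path always has at least as much traffic as the other, it also always creates at least as much goodwill. Comparing a path with its own time shift then rules out persistent fluctuation, provided that all prices are profitable. A fixed-point argument extends the conclusion to stores that can run losses.

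A single negative return weight removes the guarantee.

**Proposition 3 (Promotions).** *Let a memory satisfy Assumption 2 and fail to be renewal. For every $\gamma\in(0,1)$ and $N\ge1$ there is an admissible store, with one price per department, strictly concave $\pi_i$, and linear decreasing $\phi_i$, such that:*

(a) *no convergent path is optimal, whatever the history;*

(b) *after a history of myopic prices, some path earns more than $N$ times as much as the best constant price;*

(c) *if there are no permanent effects, optimal paths exist, and so they fluctuate forever.*

*Proof.* See Appendix 1.

The campaign has three stages. The retailer raises one department's price sharply, offsets the lost goodwill with storewide discounts, and returns to myopic prices at the lag where the weight is negative. Together, Propositions 2 and 3 give the main result.

**Theorem.** *Fix $\gamma\in(0,1)$ and a memory satisfying Assumption 2. The following are equivalent.*

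(i) *The memory is renewal.*

(ii) *Every admissible store has a convergent optimal path from every history.*

(iii) *Every admissible store has a price vector that is optimal to keep charging once it has always been charged.*

*Proof.* Proposition 2 shows that (i) implies (ii) and (iii). If (i) fails, Proposition 3(a) contradicts both. □

### 3.4. Comparative Statics for Memory, Profits, and Prices

**3.4.1. The Shape of Memory.** Replacing $(\phi_i,k_i)$ by $(\phi_i^\alpha,k_i/\alpha)$, with $\alpha>0$, leaves traffic unchanged. It can affect both Assumption 1 and the renewal property. Proposition 2 applies whenever some such representation satisfies both. The failures in part (b) below occur at every scale.

**Proposition 4.** (a) *Let $k_{i,s}=\omega_iK_s$, where the $\omega_i$ are positive and sum to one. If $1,K_1,K_2,\dots$ is positive, bounded, and log-convex, then Assumption 2 holds and the memory is renewal.*

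(b) *A memory satisfying Assumption 2 is not renewal if it has finitely many nonzero terms. Nor is it renewal if $k_{i,s}=\omega_ir_i^s$, with $\omega_i>0$ and rates $r_i\in(0,1]$ that are not all equal.*

*Proof.* See Appendix 1.

Log-convexity means that older impressions fade no faster than newer ones. Part (a) covers $K_s=(1+s)^{-\alpha}$ for every $\alpha>0$, a form with experimental support (Wixted and Ebbesen 1991). By the Cauchy–Schwarz inequality, it also covers every mixture of permanent and geometrically fading effects with total weight at most one. Part (b) shows that two departments, each of which would have steady prices alone, can support promotions when combined.

**3.4.2. Category Roles.** Suppose that department $i$ has one price, quadratic profit with second derivative $-h_i$, and a differentiable traffic factor. Let $\beta_i$ be the value of $-d\log\phi_i/dp_i$ at $p_i^*$. If the myopic and long-run prices are interior, (5) gives

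$$P_i(0)-p_i^*=\pi(\mathbf p^*)\,\kappa_i\,\beta_i/h_i.$$

Fox et al. classify categories by traffic sensitivity and in-store sensitivity. Discounted memory $\kappa_i$ is a third determinant of the discount. Write $z_i^*=\kappa_i\pi(\mathbf p^*)$, and recall that a larger $z_i^*$ means a weakly larger traffic factor and weakly smaller departmental profit.

**Proposition 5.** *Compare two situations with the same $S_i,\pi_i,\phi_i$, both satisfying Assumptions 1–3 with renewal memory.*

(a) *If only $\gamma$ increases, every $z_i^*$ increases.*

(b) *Suppose there are no permanent effects, $\kappa_j$ increases, and the other $\kappa_i$ are unchanged. Then $z_j^*$ increases, while $\pi(\mathbf p^*)$ and every other $z_i^*$ weakly decrease.*

*Proof.* See Appendix 1.

Thus a department whose prices become more memorable takes over part of the task of attracting traffic from all the others.

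## 4. Conclusion, Limitations, and Future Research

In this model, the guarantee of steady pricing depends on the timing of the traffic response as well as its size. Two memories with the same cumulative effect can call for different kinds of policy, as Appendix 2 shows. A retailer with an estimated response can compute its return weights. If all are nonnegative, recurring promotions cannot be justified by traffic dynamics alone. Estimation choices also matter, because truncating a renewal memory at any finite lag that leaves it nonzero destroys the renewal property.

The negative result is a worst-case statement. Its construction uses a wide price range and temporary losses, and a particular store may prefer steady prices even when its memory is not renewal. With permanent effects, Proposition 3 also allows the possibility that no optimum exists because profit is unbounded.

The positive result assumes deterministic log-linear traffic, time-invariant costs, and no in-store interaction between departments. It gives no rate of convergence. Rates, cost shocks, interacting departments, and competing stores remain open for further work.

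## Appendix 1. Proofs of Propositions

A path, including its history, is a sequence in $S^{\mathbb Z}$. Its *shift* by $n$ is $(\mathbf p_{t+n})_t$. Limits of sequences of paths or histories are taken date by date, so these spaces are compact and metrizable. We use the Schauder–Tychonoff theorem in the following form: a continuous self-map of a countable product of compact intervals has a fixed point.

Let $R$ bound the oscillation of every $\log\phi_i$ on $S_i$, and put $w_{i,s}=k_{i,s+1}-k_{i,s}$. By Assumption 2, $D_{t+1}/D_t$ is a continuous function of the path. It tends to $\gamma g(\mathbf p)$ when $\mathbf p_t\to\mathbf p$. Delaying a sum of $n$ consecutive values of $\log\phi_i$ by $s$ periods changes it by at most $R\min(s,n)$. Hence, for every memory satisfying Assumption 2,

$$\Big|\log\frac{D_{t+n}}{D_t}-\sum_{j=0}^{n-1}\log\big(\gamma g(\mathbf p_{t+j})\big)\Big|\le R\sum_{i,s}|w_{i,s}|\min(s,n)=o(n).\tag{6}$$

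**Proof of Lemma 1.** Put $F_s=\sum_if_{i,s}$. As an identity of formal power series, (2) reads $\hat k_i=\hat f_i(1+\hat K)$. Summing over $i$ gives $(1-\hat F)(1+\hat K)=1$, so

$$(1-\hat F)\,\hat k_i=\hat f_i.\tag{7}$$

Let $\xi_{i,t}=\log(\phi'_{i,t}/\phi_{i,t})$. Equation (1) for $T'$ is equivalent to $\hat\ell=\sum_i\hat k_i\hat\xi_i$. Multiplication by the invertible series $1-\hat F$ turns this into $\hat\ell=\sum_i\hat f_i(\hat\ell+\hat\xi_i)$, which is (3). □

*From here through the proof of Proposition 2, Assumptions 1–3 hold and memory is renewal.* Put $a_i=\sum_sf_{i,s}$, $a=\sum_ia_i$, and $\mu=\sum_ssF_s$.

**Lemma 2 (Return Weights).** (a) *We have $k_{i,s}\ge f_{i,s}\ge0$, $a_i>0$, and $a\le1$. Either all $k_{i,\infty}$ vanish, or $a=1$, $\mu<\infty$, and $k_{i,\infty}=a_i/\mu$.*

(b) *If $a=1$, every sufficiently large integer is a sum of lags $s$ with $F_s>0$.*

(c) *For any path, (3) holds at all $t\in\mathbb Z$ when $\mathbf p'_t=\mathbf p_{t+1}$ and $T'_t=T_{t+1}$.*

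*Proof.* (a) Induction in (2) gives $k_{i,s}\ge f_{i,s}\ge0$. The $k_{i,s}$ are bounded, so all the series in (7) converge on $[0,1)$. There $\hat F=\hat K/(1+\hat K)<1$, which gives $a\le1$. Also $a_i>0$, because $k_i\ne0$. By Abel's theorem, $k_{i,\infty}=\lim_{\delta\uparrow1}(1-\delta)\hat k_i(\delta)$. By (7), this is zero if $a<1$ and is $a_i/\mu$ if $a=1$.

(b) If $a=1$, then $\sum_sK_s=\infty$. If the lags with $F_s>0$ had a common divisor $n>1$, then $K$ would vanish off the multiples of $n$. Its total variation would be infinite, contrary to Assumption 2. The greatest common divisor is therefore one, which gives the claim.

(c) With $f_{i,0}=0$, (7) gives $w_{i,s}-\sum_{r=1}^sF_rw_{i,s-r}=f_{i,s+1}-f_{i,s}$. All these sequences are absolutely summable. Multiply by $\log\phi_{i,t-s}$ and sum over $i$ and $s$. Since $\ell_t=\log(T_{t+1}/T_t)$, the result is

$$\ell_t-\sum_sF_s\ell_{t-s}=\sum_{i,s}f_{i,s}\log(\phi_{i,t+1-s}/\phi_{i,t-s}).\qquad\square$$

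For $D>0$ and $M\in\mathbb R^m_+$, define

$$\Pi(D,M)=\sum_i\pi_i\big(P_i(M_i/D)\big),\qquad \mathcal G_i(D,M)=D\,\phi_i\big(P_i(M_i/D)\big),$$

$$\mathcal Q(D,M)=D\,\Pi(D,M)+\sum_iM_i.$$

These functions are continuous. The first is homogeneous of degree zero, and the others are homogeneous of degree one. Also put

$$q_i(z)=\pi_i(P_i(z))+z=\max_{S_i}\{\pi_i+\lambda_i(z)\phi_i\}.$$

The function $q_i$ is nondecreasing and $q_i(z)-z$ is nonincreasing, so $q_i$ is 1-Lipschitz.

**Lemma 3 (Monotonicity).** *We have $D\pi^{\rm myp}\le\mathcal Q(D,M)\le D\pi^{\rm myp}+\sum_iM_i$. If $(D,M)\le(D',M')$ coordinatewise, then:*

(a) *$\mathcal G_i(D,M)\le\mathcal G_i(D',M')$, strictly if $D<D'$;*

(b) *$\mathcal Q(D',M')-\mathcal Q(D,M)\ge(D'-D)\max\{\Pi(D,M),\Pi(D',M')\}$.*

*Proof.* The function $\mathcal Q=D\sum_iq_i(M_i/D)$ is nondecreasing in $M$. Together with $\Pi\le\pi^{\rm myp}$, this gives the bounds.

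The function $\mathcal G_i$ is nondecreasing in $M_i$. It equals $M_i/\lambda_i(M_i/D)$ if $M_i>0$ and $D\phi_i(P_i(0))$ otherwise. In both cases it is strictly increasing in $D$, which proves (a).

Since $\Pi$ is nondecreasing in $D$,

$$\mathcal Q(D,M)\le\mathcal Q(D,M')\le\mathcal Q(D',M')-(D'-D)\Pi(D',M'),$$

$$\mathcal Q(D',M')\ge\mathcal Q(D',M)\ge\mathcal Q(D,M)+(D'-D)\Pi(D,M).$$

These prove (b). □

**Proof of Proposition 1.** Fix $\delta\in(0,1)$. The map $v\mapsto\sum_iq_i(v\hat f_i(\delta))$ is a contraction of $[0,\infty)$ with modulus at most $\hat F(\delta)<1$. Its fixed point $v(\delta)\ge\pi^{\rm myp}$ is continuous and nondecreasing in $\delta$. Put $z_i(\delta)=v(\delta)\hat f_i(\delta)$, which is strictly increasing, and $p_i(\delta)=P_i(z_i(\delta))$. Then

$$\pi(\mathbf p(\delta))=v(\delta)\big(1-\hat F(\delta)\big)>0,\qquad z_i(\delta)=\hat k_i(\delta)\,\pi(\mathbf p(\delta)).$$

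Conversely, if $\mathbf p$ is a steady state and $\delta=\gamma g(\mathbf p)$, then $\pi(\mathbf p)/(1-\hat F(\delta))$ is a fixed point of the contraction, so $\mathbf p=\mathbf p(\delta)$. Steady states therefore correspond to solutions of $\delta=\gamma g(\mathbf p(\delta))$. The right side is continuous and, by Assumption 3, stays in a compact subinterval of $(0,1)$. Hence a solution exists.

Without permanent effects, the only solution is $\delta=\gamma$. Otherwise $a=1$ and $k_{i,\infty}=a_i/\mu$. Suppose that $\delta<\delta'$ are two solutions, and mark quantities at $\delta'$ with primes. Let $y_i=\lambda_i(z_i)/\lambda_i(z_i')\in(0,1)$. Then

$$v\ge\pi(\mathbf p')+\sum_i\lambda_i(z_i)\phi_i'=v'\Big[1-\sum_i\hat f_i(\delta')(1-y_i)\Big]>v'\sum_ia_iy_i\ge v'\prod_iy_i^{a_i}.$$

Because $\phi_i'/\phi_i=y_iz_i'/z_i$, it follows that

$$\Big(\frac{\delta'}{\delta}\Big)^{\mu}=\prod_i\Big(\frac{\phi_i'}{\phi_i}\Big)^{a_i}<\prod_i\Big(\frac{\hat f_i(\delta')}{\hat f_i(\delta)}\Big)^{a_i}\le\Big(\frac{\delta'}{\delta}\Big)^{\mu}.$$

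The last step holds because $\log\hat f_i$ is convex in $\log\delta$, with slope tending to $\sum_ssf_{i,s}/a_i$ as $\delta\uparrow1$. This contradiction proves uniqueness.

Finally, write $\pi^*=\pi(\mathbf p^*)$ and $\phi_i^*=\phi_i(p_i^*)$. If $\mathbf p\ne\mathbf p^*$ and $\pi(\mathbf p)>0$, then $\log x\le x-1$ and Assumption 1 give

$$\log\frac{\pi(\mathbf p)}{\pi^*}+\sum_i\kappa_i\log\frac{\phi_i(p_i)}{\phi_i^*}\le\frac{\pi(\mathbf p)-\pi^*+\sum_i\lambda_i(z_i^*)\big(\phi_i(p_i)-\phi_i^*\big)}{\pi^*}<0.$$

This proves (5). □

We next describe the optimality conditions. Along a path, put

$$M_{i,t}=\sum_{s\ge1}k_{i,s}D_{t+s}\pi_{t+s},\qquad z_{i,t}=M_{i,t}/D_t,\qquad Q_t=D_t\pi_t+\sum_iM_{i,t}.$$

The path is *supported from $\tau$* if there are constants $C$ and $\theta<1$ such that, for all $t\ge\tau$ and all $i$,

$$D_{t+n}\le C\theta^nD_t\ \ (n\ge0),\qquad z_{i,t}\ge0,\qquad p_{i,t}=P_i(z_{i,t}).\tag{8}$$

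It is *fully supported* if this holds for all $t\in\mathbb Z$. These properties do not depend on the scale of traffic. At supported dates, (2) and Lemma 3 give, for some constant $C'$,

$$M_{i,t}=\sum_sf_{i,s}Q_{t+s},\qquad Q_t=\mathcal Q(D_t,M_t),\qquad \pi^{\rm myp}D_t\le Q_t\le C'D_t.\tag{9}$$

A constant path is fully supported exactly when its price is the steady state. Among paths that satisfy the decay bound at date $t$ with common constants, $z_{i,t}$ is continuous by dominated convergence. Thus (8) passes to limits of such paths.

**Lemma 4 (Sufficiency).** *A path supported from $\tau$ is the unique optimal continuation of its history at $\tau$.*

*Proof.* Take $\tau=0$. For another path with the same history, let $y_{i,t}=G'_{i,t}/G_{i,t}>0$. Since $\lambda_i(z_{i,t})=M_{i,t}/G_{i,t}$, Assumption 1 gives

$$\pi_t'+\sum_i\frac{M_{i,t}}{G_{i,t}}\,\phi'_{i,t}\le\frac{Q_t}{D_t},$$

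strictly if $\mathbf p'_t\ne\mathbf p_t$. Consequently,

$$D_t'\pi_t'-D_t\pi_t=Q_t\Big(\frac{D_t'}{D_t}-1\Big)-\sum_iM_{i,t}(y_{i,t}-1)-\varepsilon_t,$$

where $\varepsilon_t\ge0$ is positive whenever the prices differ. By (3), $a\le1$, and the arithmetic–geometric mean inequality,

$$\frac{D'_t}{D_t}-1\le\sum_i\sum_{s=1}^tf_{i,s}(y_{i,t-s}-1).$$

Sum over $0\le t\le n$ and use (9):

$$\sum_{t=0}^n(D'_t\pi'_t-D_t\pi_t+\varepsilon_t)\le\sum_{t=0}^n\sum_i(1-y_{i,t})\sum_{s>n-t}f_{i,s}Q_{t+s}\le\sum_{r>n}Q_r.$$

The right side tends to zero, and $\sum_tD_t\pi_t$ converges absolutely. So $J'<J$ unless the paths coincide. □

**Lemma 5 (Maximum Principle).** *Take two fully supported paths, with traffic on any scales. Suppose that on one of them profit per visit is always at least some $\epsilon>0$. Put $\ell_t=\log(D'_t/D_t)$ and $u_{i,t}=\log(G'_{i,t}/G_{i,t})$.*

(a) *If $\ell$ is constant, the two paths have the same prices.*

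(b) *Suppose that $\ell$ is bounded, (3) holds on $\mathbb Z$, and $\ell$ attains its maximum (respectively, minimum) at $0$. If $a<1$, then $\ell_0\le0$ (respectively, $\ell_0\ge0$). If $a=1$, then $\ell_t=\ell_0$ for all sufficiently negative $t$.*

*Proof.* We first show that $D_t\le D'_t$ for all $t$ implies $M_t\le M'_t$ for all $t$. By (9), $c=\sup_tQ_t/Q'_t$ is finite. Suppose $c>1$. Then $(D_t,M_t)\le(cD'_t,cM'_t)$, and Lemma 3(b) gives

$$cQ'_t-Q_t\ge\epsilon(cD'_t-D_t)\ge\epsilon(c-1)Q'_t/C'\qquad\text{for all }t.$$

This contradicts the definition of $c$. Hence $Q\le Q'$, and $M\le M'$ by (9). The hypotheses allow us to rescale or interchange the paths. Applying the implication in both directions proves (a).

For (b), it suffices to treat a maximum. The implication and Lemma 3(a) give $u_{i,t}\le\ell_0$, strictly wherever $\ell_t<\ell_0$. Equation (3) then gives $\ell_0\le a\ell_0$, which settles the case $a<1$. If $a=1$ and $\ell_t=\ell_0$, then (3) forces $u_{i,t-s}=\ell_0$ whenever $f_{i,s}>0$. So $\ell_{t-s}=\ell_0$ whenever $F_s>0$. Lemma 2(b) completes the proof. □

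We now define the *narrow store*. Choose compact intervals $Z_i\subset(0,\infty)$ with $z_i^*$ in their interiors, and let $S_i^\circ=P_i(Z_i)$. Take the intervals so small that $\pi>0$ on $S^\circ=\prod_iS_i^\circ$.

This store is admissible. To check uniqueness, write $\lambda_i(Z_i)=[\lambda^-,\lambda^+]$. For $\lambda$ in this interval, the maximizer is unchanged. For $\lambda>\lambda^+$, the point $\rho_i(\lambda^+)$ uniquely maximizes $\pi_i+\lambda^+\phi_i$ and also maximizes $(\lambda-\lambda^+)\phi_i$ on $S_i^\circ$. The case $\lambda<\lambda^-$ is symmetric.

The narrow store's pricing rule $P_i^\circ$ agrees with $P_i$ on $Z_i$, so its unique steady state is $\mathbf p^*$. We allow its histories to take values in all of $S$, which does not affect the proof of Lemma 4.

**Lemma 6 (The Narrow Store).** *From every history, the narrow store has a unique path supported from $0$. Along it, $\mathbf p_t\to\mathbf p^*$ and $z_{i,t}\to z_i^*$. There is a neighborhood $\mathcal N$ of the constant history $\mathbf p^*$ from which $z_{i,t}\in Z_i$ for all $i$ and all $t\ge0$.*

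*Proof.* Since $\max_{S^\circ}\gamma g<1$, (6) gives the decay bound in (8), with common constants, at any date from which prices stay in $S^\circ$. The resulting ratios $M_{i,t}/D_t$ lie in a fixed interval $[0,B]$. Map a sequence $(z_{i,t})_{t\ge0}$ in this interval to the ratios generated by the prices $P_i^\circ(z_{i,t})$. The map is continuous, and a fixed point is a supported path. Lemma 4 gives uniqueness.

Let $\mathcal E$ be the set of fully supported paths of the narrow store. It is compact and shift invariant, and it contains the constant path $\mathbf p^*$. We claim that it contains nothing else.

Choose a member maximizing $\log(T_1/T_0)$, with value $d$. By Lemma 2(c), Lemma 5(b) applies to this path and its shift by one.

- If $a<1$, then $d\le0=\log g(\mathbf p^*)$.
- If $a=1$, log growth equals $d$ at all sufficiently early dates. A limit of shifts into the past is a member of $\mathcal E$ with constant log growth $d$. By Lemma 5(a), it equals its own shift. It is therefore the steady state, and $d=\log g(\mathbf p^*)$.

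The same argument bounds the minimum from below. Thus every member of $\mathcal E$ has constant growth, and Lemma 5(a) proves the claim.

Every limit of shifts of a supported path by $t_n\to\infty$ lies in $\mathcal E$. Compactness now gives $\mathbf p_t\to\mathbf p^*$ and $z_{i,t}\to z_i^*$.

If no neighborhood $\mathcal N$ existed, there would be histories tending to the constant history, and dates $t_n\ge0$ at which their supported paths have some $z_{i,t_n}\notin Z_i$. Along a subsequence, either $t_n\to\infty$ or $t_n$ is constant. In the first case, the shifts by $t_n$ accumulate in $\mathcal E$. In the second, the paths accumulate at a path supported from the constant history, which is constant by Lemma 4. In both cases $z_{i,t_n}\to z_i^*$ for every $i$ along a subsequence, a contradiction. □

**Proof of Proposition 2.** Fix a history, and mark the narrow store's supported path with bars. Choose $\tau\ge1$ such that $\bar z_{i,t}\in Z_i$ for all $i$ and $t\ge\tau$. This path is supported from $\tau$ in the original store. Put $b=\tau R$.

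*Step 1. The optimal path exists, and its traffic stays within a fixed factor of $\bar T$.* Consider sequences $(u_{i,t},Q_t)_{t\ge0}$ with

$$|u_{i,t}|\le R\min(t+1,\tau),\qquad A_t\le Q_t\le B_t.$$

For $t\ge\tau$, take $A_t=e^{-b}\bar Q_t$ and $B_t=e^b\bar Q_t$. For $t<\tau$, take $A_t=0$ and define recursively

$$B_t=e^b\bar D_t\pi^{\rm myp}+\sum_sF_sB_{t+s}.$$

Given such a sequence, set

$$\ell_t=\sum_i\sum_{s=1}^tf_{i,s}u_{i,t-s},\qquad D_t=e^{\ell_t}\bar D_t,\qquad M_{i,t}=\sum_sf_{i,s}Q_{t+s}.$$

Map it to the sequence with entries $\log\big(\mathcal G_i(D_t,M_t)/\bar G_{i,t}\big)$ and $\mathcal Q(D_t,M_t)$. This map is continuous because $\sum_tB_t<\infty$.

It also preserves the bounds. We have $|\ell_t|\le R\min(t,\tau)$. For $t<\tau$, the new $u_{i,t}$ differs from $\ell_t$ by at most $R$, and the new $Q_t$ lies in $[0,B_t]$ by Lemma 3. For $t\ge\tau$,

$$e^{-b}(\bar D_t,\bar M_t)\le(D_t,M_t)\le e^b(\bar D_t,\bar M_t).$$

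At both endpoints, $\Pi=\bar\pi_t>0$. Lemma 3(a,b) and homogeneity give the required bounds.

Take a fixed point and set $p_{i,t}=P_i(M_{i,t}/D_t)$. By Lemma 1, $D_t$ is the discounted traffic of these prices. Moreover, $D_t\pi_t=Q_t-\sum_sF_sQ_{t+s}$. Since $Q$ is summable and $k$ is bounded, (7) gives

$$\sum_sk_{i,s}D_{t+s}\pi_{t+s}=\sum_sf_{i,s}Q_{t+s}=M_{i,t}.$$

The decay bound follows from $|\ell_t|\le b$. The path is therefore supported from $0$, and it is uniquely optimal by Lemma 4. Since $z_{i,t}\ge0$, we have $\phi_{i,t}\ge\phi_i(P_i(0))$.

*Step 2. Its history enters $\mathcal N$.* Let $\Omega$ be the set of limits of $(\mathbf p_{t_n+t},\ell_{t_n+t})_{t\in\mathbb Z}$ with $t_n\to\infty$. This set is nonempty, compact, and shift invariant, and each of its price paths is fully supported. Because $\bar{\mathbf p}_t\to\mathbf p^*$, the second component of each member is its log traffic relative to the constant path $\mathbf p^*$, on a suitable scale. Dominated convergence gives (3) on $\mathbb Z$ for this comparison.

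Apply Lemma 5(b) to members maximizing and minimizing $\ell_0$. If $a<1$, every member has $\ell\equiv0$. If $a=1$, a limit of shifts of a maximizer into the past is a member with constant $\ell$. In either case, Lemma 5(a) shows that the constant path $\mathbf p^*$ occurs in $\Omega$. Hence the history of the optimal path lies in $\mathcal N$ at some date $t_1\ge0$.

*Step 3. Convergence.* By Lemma 6, the narrow store's path from that history is also supported in the original store. By Lemma 4, it coincides with the continuation of the optimal path from $t_1$. Thus $\mathbf p_t\to\mathbf p^*$. The statement about the constant history follows directly from Lemma 4. □

**Proof of Proposition 3.** Choose a department $j$ with a negative return weight, and let $\sigma$ be its first lag with $f_{j,\sigma}<0$. For $Y\ge3$, let $y_i=\phi_i(p_i)=Y+1-p_i$ range over $[1/Y,Y]$, and set

$$\pi_i=\frac cm+1-\sqrt{1+(y_i-1)^2}.$$

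These functions are strictly concave. The myopic profit is $c$, attained when every $y_i=1$, and $\pi\ge-\sum_i(1+y_i)$ everywhere. Choose $c>0$, independently of $Y$, so small that $\pi\ge0$ implies

$$\tfrac12\le y_i\le2,\qquad\sum_i|\log y_i|\,\sup_s|k_{i,s}|\le\tfrac12|\log\gamma|.\tag{10}$$

Then $\gamma^{3/2}\le\gamma g\le\gamma^{1/2}$ whenever $\pi\ge0$, so the store is admissible. Put $V=c/(1-\gamma^{1/3})$. Choose $L>0$, and then $Y$, so that

$$c\,\gamma^{3\sigma}e^{L|f_{j,\sigma}|}-4m\sigma>NV,\qquad Y\ge3\exp\big(L\max\{1,f_{j,1},\dots,f_{j,\sigma-1}\}\big).\tag{11}$$

(a) Consider a convergent path of finite value. If its limiting profit per visit is negative, switching permanently to myopic prices at a late date improves it. Otherwise there is $\tau\ge0$ such that

$$\tfrac13\le y_{i,t}\le3,\qquad\gamma^3\le D_{t+1}/D_t\le\gamma^{1/3}\qquad(t\ge\tau).\tag{12}$$

Rescale so that $D_\tau=1$. The path earns at most $V$ from $\tau$ onward. Change it as follows.

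1. At date $\tau$, multiply $y_j$ by $e^{-L}$.
2. At date $\tau+s$, for $0<s<\sigma$, multiply every $y_i$ by $e^{Lf_{j,s}}$.
3. From date $\tau+\sigma$ onward, charge myopic prices.

These prices are feasible by (11). Lemma 1 does not require nonnegative weights. By induction, it gives $\ell_{\tau+s}=-Lf_{j,s}$ for $1\le s\le\sigma$ and $u_{i,\tau+s}=0$ for $0<s<\sigma$.

During the first $\sigma$ periods we therefore have $D'_t\le1$ and $G'_{i,t}\le3$, so each discounted profit is at least $-4m$. Discounted profit at date $\tau+\sigma$ is at least $c\gamma^{3\sigma}e^{L|f_{j,\sigma}|}$, and later profits are positive. By (11), the new continuation earns more than $NV$, so the original path is not optimal.

(b) After a myopic history, a constant price gives $D_t=\gamma^t\prod_iy_i^{k_{i,1}+\dots+k_{i,t}}$. If its profit is nonnegative, (10) gives $D_t\le\gamma^{t/2}$. Thus no constant price earns more than $V$. The myopic path satisfies (12) with $\tau=0$, so the campaign above earns more than $NV$.

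(c) If $g\equiv1$, (6) bounds $D_t$ by a common summable sequence. The value is then continuous on the compact set of paths and attains its maximum. □

**Proof of Proposition 4.** (a) Kaluza's (1928) theorem states that if $U_0=1$, $U_s>0$, and $U_s^2\le U_{s-1}U_{s+1}$ for $s\ge1$, then $1-1/\hat U$ has nonnegative coefficients. Applied to $1,K_1,K_2,\dots$, it gives $F_s\ge0$, and hence $f_{i,s}=\omega_iF_s\ge0$. A bounded log-convex sequence is nonincreasing, so Assumption 2 holds.

(b) Suppose that the memory is renewal, and let $n$ be the first lag with $k_{i,n}\ne0$. Then $f_{i,n}=k_{i,n}>0$, and (2) gives $k_{i,n+s}\ge k_{i,n}K_s$ for all $s\ge1$. For a finite memory, this fails at the last lag with $K_s>0$. For unequal geometric rates, it fails for large $s$ when $r_i$ is the smallest rate. □

**Proof of Proposition 5.** (a) The function $\mathbf p(\delta)$ in the proof of Proposition 1 does not depend on $\gamma$. After $\gamma$ increases, $\gamma g(\mathbf p(\delta))-\delta$ is positive at the old solution and negative near one. The unique solution therefore increases, and so does each $z_i(\delta)$.

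(b) If profit per visit increased, every $z_i^*=\kappa_i\pi(\mathbf p^*)$ would increase, which would weakly lower profit. So profit weakly decreases, as does $z_i^*$ for $i\ne j$. If $z_j^*$ also failed to increase, profit would weakly increase and hence be unchanged. The increase in $\kappa_j$ would then raise $z_j^*$, a contradiction. □

## Appendix 2. Numerical Examples

Examples 1 and 2 use one department with markup $p\in[0,0.9]$, $\pi(p)=p(2-p)$, $\phi(p)=1-p$, and $\gamma=0.95$. Profit is never negative. Both memories have $\sum_sk_s=1$.

**Example 1. Gradual forgetting gives steady prices.** Let $k_s=2^{-s}$. Then $f_1=1/2$, and the other weights vanish. Here $\kappa=\gamma/(2-\gamma)$, and optimal prices converge from every history to

$$p^*=1-\sqrt{\gamma/(4-\gamma)}\approx0.442.$$

**Example 2. Abrupt forgetting gives perpetual promotions.** Let $k_1=1$ and $k_s=0$ for $s>1$, so that $f_2=-1$. Scale traffic so that $T_t=1-p_{t-1}$. Along a convergent path, the continuation value in current dollars tends to at most

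$$\frac{\max_p\,p(2-p)(1-p)}{1-\gamma}=\frac{2}{3\sqrt3\,(1-\gamma)}<7.70.$$

From any date, alternating between $0$ and $0.9$ earns $0.99\gamma/(1-\gamma^2)>9.64$. No convergent path is optimal.

**Example 3. Renewal memory need not be monotone or common to all departments.** Let $m=2$ and $f_{1,1}=f_{2,2}=1/2$, with all other weights zero. Then

$$k_1=\big(\tfrac12,\tfrac14,\tfrac38,\tfrac5{16},\dots\big),\qquad k_2=\big(0,\tfrac12,\tfrac14,\tfrac38,\dots\big).$$

Both responses oscillate toward $1/3$, and the second is delayed. Optimal prices nevertheless converge in every admissible store.
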